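\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{ex}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\indic}{\mathbf{1}}
\DeclareMathOperator{\expect}{E}

\begin{document}

\title{On the Terminal Record from Random Vectors with Independent Components: A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider independent and identically distributed random vectors in $\R^d$, $d\ge2$, whose components are independent and have continuous distribution functions. Almost surely there is a last observation that sets a record in all components at once. Falk, Khorrami and Padoan expressed its distribution function as a series by evaluating a family of iterated integrals. We give a short, self-contained proof in which no integral is evaluated: interchanging two observations yields a recursion that determines the terms of the series. We also correct the formula displayed in their preprint, from which one summand has to be deleted.
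\end{abstract}

\textbf{Keywords and phrases:} Complete records, terminal record, exchangeability, inclusion-exclusion, divided differences.

\section{Introduction}

Let $d\ge2$, and consider independent and identically distributed (iid) random vectors $\bfX_1,\bfX_2,\dots$ in $\R^d$. Throughout, the components of $\bfX_1$ are independent, with continuous distribution functions (df) $F_1,\dots,F_d$. Inequalities between vectors are read component by component. We call $\bfX_m$ a \emph{complete record} if $\bfX_m>\bfX_j$ for all $j<m$, a condition that is void for $m=1$.

For the univariate theory of records see, e.g., Arnold, Balakrishnan and Nagaraja (1998), and for records in a partial order see Goldie and Resnick (1989). A basic univariate fact (R\'enyi 1962) is that iid random variables $X_1,X_2,\dots$ with a continuous df satisfy
\begin{equation}\label{eq:renyi}
\Pr(X_r\text{ is a record for all }r\in A)=\pi_A:=\prod_{r\in A}\frac1r
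\end{equation}
for each finite $A\subset\N=\{1,2,\dots\}$. In our setting $\bfX_m$ is therefore a complete record with probability $m^{-d}$. These probabilities are summable, so there is almost surely a last, or \emph{terminal}, complete record.

Falk, Khorrami and Padoan (2017, Theorem 2.5) computed its df. Using inclusion-exclusion and the independence of the components, they reduce the problem to a univariate one: find the probability that records occur at given times and that the first of these does not exceed a given level. Most of their proof is spent on this probability. They write it as a multiple integral and evaluate it by an induction that carries a piecewise polynomial in an auxiliary variable. For one and two given times see also Falk, Khorrami Chokami and Padoan (2018, Lemma 1.1 and Proposition 1.4).

This note keeps their reduction and replaces the integration by the interchange of two observations. The same step proves \eqref{eq:renyi}, so no result from the theory of records is assumed. The symmetry that we use is classical: the position of the maximum of a sample is uniformly distributed and independent of symmetric events, see, e.g., Ferger (2021). The recursion it leads to is, up to sign, Newton's recursion for divided differences, here of the function $r\mapsto u^r/r$. Such expressions are also familiar from sums of independent exponential variables with distinct rates. We do not know of an earlier derivation of the terminal record distribution along these lines.

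The formula displayed by Falk, Khorrami and Padoan (2017) contains a summand that their own calculation does not produce, and it is false as printed. We prove it with this summand deleted, under the same assumptions. All numbering and comments on the two papers of these authors refer to the arXiv versions.

Section \ref{sec:given} solves the univariate problem. In Section \ref{sec:terminal} we deduce the df of the terminal record and show that the correction is necessary.

\section{Records at given times}\label{sec:given}

Let $X_1,X_2,\dots$ be iid random variables with a continuous df $F$, and put $M_n:=\max(X_1,\dots,X_n)$. We discard the null event that two observations coincide, so that $X_r$ is a record exactly when $X_r=M_r$. Denote by $\mathcal A$ the family of finite nonempty subsets of $\N$. For $x\in\R\cup\{\infty\}$ and $A\in\mathcal A$ put
\[
E_A=E_A(x):=\{X_{\min A}\le x,\ X_r=M_r\text{ for all }r\in A\}.
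\]
As usual, $F(\infty)=1$ and an empty product equals one.

\begin{lemma}\label{lem:given}
For $A\in\mathcal A$, $x\in\R\cup\{\infty\}$ and $u=F(x)$ we have
\begin{equation}\label{eq:G}
\Pr(E_A(x))=G_A(u):=\sum_{r\in A}\frac{u^r}{r\prod_{s\in A\setminus\{r\}}(s-r)}.
\end{equation}
Moreover, $\Pr(E_A(\infty))=\pi_A$, which is equation \eqref{eq:renyi}.
\end{lemma}

\begin{proof}
The event $\{M_a\le x\}$ has probability $u^a$, and the position of the maximum splits it into $a$ equally likely parts. Hence $\Pr(E_{\{a\}})=u^a/a$, which gives both assertions for $|A|=1$.

Now let $|A|\ge2$, and let $a<b$ be the two smallest elements of $A$. On $E_{A\setminus\{b\}}$ the observation $X_a$ is a record, so $M_b$ is attained at exactly one of the positions $a,\dots,b$. Thus $E_{A\setminus\{b\}}$ is the disjoint union of the events
\[
D_j:=E_{A\setminus\{b\}}\cap\{X_j=M_b\},\qquad a\le j\le b.
\]
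Fix $j$ and interchange $X_j$ and $X_b$. This preserves the distribution of the sequence, the value of $M_b$, and each condition $X_r=M_r$ with $r>b$. The other conditions that define $D_j$ are transformed as follows:
\[
\begin{array}{llcl}
j=a: & X_a=M_b\le x & \longleftrightarrow & X_b=M_b\le x,\\[3pt]
j>a: & X_a=M_a\le x,\ X_j=M_b & \longleftrightarrow & X_a=M_a\le x,\ X_b=M_b.
\end{array}
\]
So $D_a$ turns into $E_{A\setminus\{a\}}$, and each of the other $b-a$ events $D_j$ turns into $E_A$. Consequently,
\begin{equation}\label{eq:rec}
\Pr(E_{A\setminus\{b\}})=\Pr(E_{A\setminus\{a\}})+(b-a)\Pr(E_A).
\end{equation}

The two claimed expressions obey the same recursion. Indeed, if $g_r$ is the summand with index $r$ in \eqref{eq:G}, then for every $c\in A$
\[
G_{A\setminus\{c\}}(u)=\sum_{r\in A}(c-r)g_r
\qquad\text{and}\qquad
\pi_{A\setminus\{c\}}=c\,\pi_A.
\]
Subtracting the case $c=a$ from the case $c=b$ gives $(b-a)G_A(u)$ and $(b-a)\pi_A$, respectively. Both assertions follow by induction on $|A|$.
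\end{proof}

\begin{ex}
For $A=\{a,b\}$ with $a<b$, equation \eqref{eq:rec} reads
\[
\Pr(X_a\le x,\ X_a\text{ and }X_b\text{ are records})=\frac1{b-a}\left(\frac{u^a}{a}-\frac{u^b}{b}\right).
\]
\end{ex}

\section{Terminal record}\label{sec:terminal}

We return to the vectors $\bfX_1,\bfX_2,\dots$ Let
\[
C:=\{m\in\N:\ \bfX_m\text{ is a complete record}\},\qquad T:=\sup C.
\]
Note that $1\in C$. The next result is Theorem 2.5 of Falk, Khorrami and Padoan (2017) in its corrected form.

\begin{theorem}\label{thm:main}
Let $\bfX_1,\bfX_2,\dots$ be iid random vectors in $\R^d$, $d\ge2$, with independent components and continuous marginal df $F_1,\dots,F_d$. Then $T<\infty$ almost surely, and for $\bfx\in\R^d$ and $u_i=F_i(x_i)$,
\begin{align}
\Pr(\bfX_T\le\bfx)
&=\sum_{A\in\mathcal A}(-1)^{|A|-1}\prod_{i=1}^dG_A(u_i)\label{eq:main}\\
&=\sum_{k=1}^\infty\left(\frac{\prod_{i=1}^du_i^k}{k^d}
-\sum_{K}(-1)^{|K|-1}\prod_{i=1}^d\ \sum_{r\in K'}\frac{u_i^r}{r\prod_{s\in K'\setminus\{r\}}(s-r)}\right).\label{eq:grouped}
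\end{align}
Here $K$ runs through the finite nonempty subsets of $\{k+1,k+2,\dots\}$, and $K'=\{k\}\cup K$. All series converge absolutely.
\end{theorem}

\begin{proof}
Let $N$ be the number of sets $A\in\mathcal A$ with $A\subseteq C$. The $d$ component sequences are independent, so the second assertion of Lemma \ref{lem:given} gives $\Pr(A\subseteq C)=\pi_A^d$. Therefore
\[
\expect(N)=\sum_{A\in\mathcal A}\pi_A^d\le\prod_{r=1}^\infty\left(1+r^{-d}\right)<\infty.
\]
In particular $C$, and with it $T$, is almost surely finite.

When $C$ is finite, we have the inclusion-exclusion identity
\begin{equation}\label{eq:ie}
\indic(\bfX_T\le\bfx)=\sum_{A\in\mathcal A}(-1)^{|A|-1}\,\indic(A\subseteq C,\ \bfX_{\min A}\le\bfx),
\end{equation}
where $\indic(\cdot)$ is the indicator of an event. To see this, pair each nonempty $A\subseteq C\setminus\{T\}$ with $A\cup\{T\}$. The two sets have the same minimum and carry opposite signs, so their terms cancel, and only the term of $A=\{T\}$ is left.

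The absolute values of the terms in \eqref{eq:ie} add up to at most $N$. By Fubini's theorem we may take expectations term by term, and the resulting series converges absolutely. Lemma \ref{lem:given}, applied to each of the independent component sequences, yields
\[
\Pr(A\subseteq C,\ \bfX_{\min A}\le\bfx)=\prod_{i=1}^dG_A(u_i).
\]
This proves \eqref{eq:main}. Grouping the sets $A$ according to $k=\min A$, with $K=A\setminus\{k\}$, and writing the term $A=\{k\}$ separately gives \eqref{eq:grouped}.
\end{proof}

In the formula printed by Falk, Khorrami and Padoan (2017), the innermost sum $G_{K'}(u_i)$ of \eqref{eq:grouped} appears as $G_{K'}(u_i)+\pi_{K'}$. In their proof the additional term is multiplied by $\indic(u_i>z_m)$, where $z_m$ is the auxiliary variable. This factor vanishes at their final substitution $z_m=1$, so their calculation, too, leads to \eqref{eq:grouped}. The following example shows that the term cannot be kept.

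\begin{ex}
Take margins that are uniform on $(0,1)$. At $\bfx=(1,\dots,1)$ we have $G_A(1)=\pi_A$ by Lemma \ref{lem:given}, and \eqref{eq:main} becomes
\[
\sum_{A\in\mathcal A}(-1)^{|A|-1}\pi_A^d=1.
\]
At $\bfx=(0,\dots,0)$ we have $\Pr(\bfX_T\le\bfx)=0$ and $G_A(0)=0$ for all $A$. With the additional term, however, \eqref{eq:grouped} would take the value
\[
\sum_{A\in\mathcal A,\ |A|\ge2}(-1)^{|A|-1}\pi_A^d=1-\sum_{k=1}^\infty k^{-d}<0.
\]
Admitting $K=\emptyset$ in the printed formula would add $\sum_{k\ge1}k^{-d}$ and give the value $1$, which is wrong as well.
\end{ex}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Arnold, B. C., N. Balakrishnan, and H. N. Nagaraja (1998). \emph{Records}. New York: Wiley.

\item Falk, M., A. Khorrami, and S. A. Padoan (2017). On multivariate records from random vectors with independent components. arXiv:1707.08065.

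\item Falk, M., A. Khorrami Chokami, and S. A. Padoan (2018). Some results on joint record events. \emph{Statist. Probab. Lett.} 135, 11--19. arXiv:1707.06254.

\item Ferger, D. (2021). On the locations of maxima and minima in a sequence of exchangeable random variables. \emph{Theory Probab. Math. Statist.} 105, 35--50.

\item Goldie, C. M. and S. I. Resnick (1989). Records in a partially ordered set. \emph{Ann. Probab.} 17(2), 678--699.

\item R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.
\end{list}

\end{document}
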